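\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\dF}{d_{\mathcal{F},\phi}}
\newcommand{\nH}[1]{\left\lVert #1\right\rVert_{\mathcal{H}}}

\begin{document}
\title{Error analysis of generative adversarial networks\\ with generators of arbitrary size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the difference between the empirical and population optimal values of a generative adversarial network (GAN) trained on $n$ observations and $m$ noise samples. Existing bounds on this error grow with the generator and become vacuous when it can interpolate the noise sample. We show that the error nevertheless tends to zero uniformly over the size of the generator. For ReLU generators with one hidden layer of width $k$, the noise sample contributes at most $\min\{\sqrt{k/m},1/\sqrt{k}\}+1/\sqrt m$, up to factors involving the noise dimension and $\log m$. The resulting uniform rate has exponent $1/4$, and we prove that this exponent is optimal. For scalar uniform noise, the exact worst-case rate is $m^{-1/3}$ instead. For uniform noise, the exponent $1/4$ also holds simultaneously over all depths.
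\end{abstract}

\textbf{Keywords:} error bound, GAN, generator, lower bound, noise sample, overparameterization.

\section{Introduction}
A generative adversarial network (GAN) learns a distribution by transforming random noise with a generator network, whose output a discriminator network compares with the data (Goodfellow et al.\ 2014). Generators are often very large. It is therefore important to know which statistical guarantees survive when their size is not restricted.

Let $\mathcal F$ and $\G$ be the discriminator and generator classes, $Z\sim\mu$ the noise and $X\sim\nu$ the data. Write $g^\mu$ for the law of $g(Z)$. For a measuring function $\phi$ (Arora et al.\ 2017), consider the objective
\[
\dF(P,Q)=\sup_{f\in\mathcal F}\left|\int\phi(1-f)\,dP+\int\phi(f)\,dQ\right|-2\phi(1/2).
\]
Let $\hat\mu_m$ and $\hat\nu_n$ be the empirical distributions of i.i.d.\ samples $Z_1,\dots,Z_m$ and $X_1,\dots,X_n$. Hasan and Sang (2023) defined the generalization error as
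\begin{equation}\label{error}
\Er_{m,n}(\G)=\inf_{g\in\G}\dF(g^{\hat\mu_m},\hat\nu_n)-\inf_{g\in\G}\dF(g^\mu,\nu).
\end{equation}
It measures how accurately the best training loss reports what the architecture can achieve. For fixed networks, they bounded it almost surely by a multiple of $(\log m/m)^{1/2}+(\log n/n)^{1/2}$.

When the expectation over the noise is computed exactly, the error can be bounded through the discriminator alone (Zhang et al.\ 2018). With a finite noise sample, the analyses known to us use uniform convergence over the composed class $\mathcal F\circ\G$. Ji, Zhou and Liang (2021) use its Rademacher complexity, Huang et al.\ (2022) its pseudo-dimension, and Hasan and Sang (2023) its VC dimension. See also Chakraborty and Bartlett (2024) and the recent account of Jiao et al.\ (2026). Uniform convergence fails for large generators, so these methods leave the following question unanswered. \emph{How large can the error \eqref{error} be if the size of the generator is arbitrary?}

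We answer this question for ReLU networks. Firstly, the error converges to zero uniformly over the width, with exponent $1/4$ in $m$. The reason is that a small generator cannot overfit the noise, while a large one can imitate any overfitted output with fresh noise. The latter fact combines two known ideas: discriminators can be fooled by few atoms (Arora et al.\ 2017), and ReLU networks can generate atoms (Yang, Li and Wang 2022). Secondly, the exponent $1/4$ is optimal, and it is attained at width about $\sqrt m$, far below interpolation. Thirdly, for scalar uniform noise and one hidden layer, a generator can imitate its own overfitting more efficiently, and the sharp exponent is $1/3$. Most of the work lies in the last two results.

Section \ref{mains} describes the networks and states the main results, which are proved in Section \ref{proof}. Section \ref{exten} treats deep generators and compares our results with existing ones. Section \ref{conc} concludes.

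\section{Main results}\label{mains}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $B$ be the closed unit ball of $\R^{p_0}$, and let $\sigma(t)=\max\{t,0\}$ act coordinatewise. Throughout, $\nu$ is a probability measure on $B$, $\mu$ is an atomless probability measure with compact support in $\R^p$, $\phi$ is Lipschitz, and $m,n\ge2$.

With $\tilde x=(x,1)$, the discriminator class is
\[
\mathcal F=\{x\mapsto W_d\sigma(W_{d-1}\cdots\sigma(W_1\tilde x)):\ \|W_i\|\le M_w(i),\ 1\le i\le d\},
\]
where $d\ge2$, $M_w(i)>0$, the output is scalar, and the hidden layers have any given widths.

The generator class $\G_{k,L}$ consists of all ReLU networks with biases and $L$ hidden layers of width $k$ that map the support of $\mu$ into $B$. Thus we bound the range of the generator, as in Huang et al.\ (2022), rather than its weights. The members of $\G_k:=\G_{k,1}$ have the form
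\begin{equation}\label{G}
g(z)=a_0+\sum_{i=1}^k a_i\sigma(\ell_i(z)),\qquad a_i\in\R^{p_0},\quad \ell_i\text{ affine}.
\end{equation}
Positive constants $C,c$ may change from line to line and depend only on $d$, the $M_w(i)$ and the Lipschitz constant of $\phi$. Constants $c_q$ may also depend on $q$.

\begin{theorem}\label{upper}
For all $\mu$, $\nu$ and $k$,
\begin{equation}\label{profile}
\E|\Er_{m,n}(\G_k)|\le C\left(\min\left\{\sqrt{\frac{kp\log m}{m}},\frac1{\sqrt k}\right\}+\frac1{\sqrt m}+\frac1{\sqrt n}\right).
\end{equation}
Moreover, $\E\sup_k|\Er_{m,n}(\G_k)|\le C\{(p\log m/m)^{1/4}+n^{-1/2}\}$, and
\[
\sup_{k\ge1}|\Er_{m,n}(\G_k)|=O_{a.s}\left(\left(\frac{\log m}{m}\right)^{1/4}\right)+O_{a.s}\left(\left(\frac{\log n}{n}\right)^{1/2}\right).
\]
\end{theorem}

Both branches of the minimum are attained, apart from the factor $\sqrt{p\log m}$, with a noise dimension that is an arbitrarily small power of the width.

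\begin{theorem}\label{lower}
Let $\phi(x)=x$ and fix an integer $q\ge1$. Let $k=v^{2q}$, where $v$ is a sufficiently large integer depending on $q$, and let $m\ge200k$. There are $\mu$ and $\nu$, with $p=qk^{1/q}+3$ and $p_0=k+1$, such that for every $n$,
\[
-\E\,\Er_{m,n}(\G_k)\ge c_q\min\left\{\sqrt{\frac km},\frac1{\sqrt k}\right\}-C\left(\frac1{\sqrt m}+\frac1{\sqrt n}\right).
\]
\end{theorem}

Taking $n=m=k^2$ and $q$ large shows that no bound $C(p^Am^{-\alpha}+n^{-1/2})$ with $\alpha>1/4$ holds in the generality of Theorem \ref{upper}, whatever $A$ is. For scalar uniform noise the answer changes.

\begin{theorem}\label{scalar}
Let $\mu$ be uniform on $[0,1]$.

(i) For all $\nu$ and $k$,
\[
\E|\Er_{m,n}(\G_k)|\le C\left(\min\left\{\sqrt{\frac km},\frac1{m^{1/3}},\frac1{\sqrt k}\right\}+\frac1{\sqrt m}+\frac1{\sqrt n}\right).
\]
Moreover, $\sup_k|\Er_{m,n}(\G_k)|$ has expectation at most $C(m^{-1/3}+n^{-1/2})$, and it is $O_{a.s}(m^{-1/3})+O_{a.s}((\log n/n)^{1/2})$.

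(ii) Let $\phi(x)=x$, $p_0\ge3$ and $m\ge8$. There are $k\le2m^{1/3}$ and $\nu$ such that for every $n$,
\[
-\E\,\Er_{m,n}(\G_k)\ge c\,m^{-\frac13-\frac4{9p_0+6}}-C\left(\frac1{\sqrt m}+\frac1{\sqrt n}\right).
\]
\end{theorem}

For large $m$ and $n\ge m$, the worst-case error in Theorem \ref{scalar} is therefore of exact order $m^{-1/3}$ whenever $p_0\ge\log m$. Even for one fixed discriminator class on $\R^3$, it is at least of order $m^{-5/11}$.

\section{Proof}\label{proof}
Let $\mathcal H$ consist of the functions $\phi(1-f)-\phi(1)$ and $\phi(f)-\phi(0)$, $f\in\mathcal F$. On $B$ they are bounded by $\kappa$ and $\kappa$-Lipschitz, for some $\kappa\le C$. For a signed measure $\xi$ on $B$, put $\nH{\xi}=\sup_{h\in\mathcal H}|\int h\,d\xi|$. Let $\Er_m(\G)$ be the error \eqref{error} with $\nu$ in place of $\hat\nu_n$, and define
\begin{gather*}
\Delta_m(\G)=\sup_{g\in\G}\nH{g^{\hat\mu_m}-g^\mu},\qquad
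\Gamma_m(\G)=\sup_{g\in\G}\inf_{\bar g\in\G}\nH{g^{\hat\mu_m}-\bar g^\mu},\\
A(\G)=\sup_P\inf_{g\in\G}\nH{P-g^\mu},
\end{gather*}
where $P$ ranges over the probability measures on $B$. The first lemma reduces the upper bounds to these quantities.

\begin{lemma}\label{reduce}
We have $|\Er_{m,n}(\G)-\Er_m(\G)|\le\nH{\hat\nu_n-\nu}$ and
\[
-\Er_m(\G)\le\Gamma_m(\G)\le\min\{\Delta_m(\G),A(\G)\}.
\]
If $\G'\subset\G$, then $|\Er_m(\G)|\le|\Er_m(\G')|+A(\G')$.
\end{lemma}
\begin{proof}
The first two assertions follow from the definitions and
\[
|\dF(P,Q)-\dF(P',Q')|\le\nH{P-P'}+\nH{Q-Q'}.
\]
Passing from $\G'$ to $\G$ does not increase the empirical infimum, and it decreases the population infimum by at most $A(\G')$. Hence $\Er_m(\G)\le\Er_m(\G')+A(\G')$. Finally, $-\Er_m(\G)\le A(\G)\le A(\G')$.
\end{proof}

\subsection{Rademacher averages and the uniform rate}
Let $\tau_j$ be independent Rademacher variables. The next lemma is the peeling argument of Neyshabur, Tomioka and Srebro (2015); see also Golowich, Rakhlin and Shamir (2018).

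\begin{lemma}\label{peel}
For $\mathcal T\subset B^N$ and $b_1,\dots,b_N\ge0$,
\[
\E\sup_{x\in\mathcal T}\Big\|\sum_j\tau_jb_j\delta_{x_j}\Big\|_{\mathcal H}\le C\,\E\sup_{x\in\mathcal T}\Big\|\sum_j\tau_jb_j\tilde x_j\Big\|.
\]
\end{lemma}
\begin{proof}
We may assume $b_j>0$. By the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12), applying $1$-Lipschitz maps that vanish at zero to the $t_j$ increases $\E\sup_t|\sum_j\tau_jt_j|$ by a factor of at most two. The maps $t\mapsto b_j(\phi(t/b_j)-\phi(0))$ and $t\mapsto b_j(\phi(1-t/b_j)-\phi(1))$ therefore allow us to remove $\phi$. By homogeneity, $b_jf(x_j)$ is the output of the network at $b_j\tilde x_j$. The Cauchy--Schwarz inequality removes $W_d$. For any vectors $y_j$, normalizing the rows of $W$ gives
\[
\sup_{\|W\|\le M}\Big\|\sum_j\tau_j\sigma(Wy_j)\Big\|\le M\sup_{\|w\|\le1}\Big|\sum_j\tau_j\sigma(w\cdot y_j)\Big|.
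\]
Together with contraction, this removes each remaining layer at the cost of a factor $2M_w(i)$.
\end{proof}

Let $Y_j\sim P_j$ be independent points of $B$. Lemma \ref{peel} for a singleton $\mathcal T$, with symmetrization and Jensen's inequality respectively, gives
\begin{equation}\label{root}
\E\Big\|\frac1N\sum_{j=1}^N(\delta_{Y_j}-P_j)\Big\|_{\mathcal H}\le\frac C{\sqrt N},\qquad
\E\Big\|\sum_j\tau_jb_jP_j\Big\|_{\mathcal H}\le C\|b\|.
\end{equation}
In particular, every probability measure on $B$ is within $C/\sqrt N$ of an average of $N$ point masses, which is Maurey's sampling argument. If $g$ minimizes the population objective to within $\varepsilon$, then $\Er_m(\G)\le\nH{g^{\hat\mu_m}-g^\mu}+\varepsilon$. Since $g$ is not random, \eqref{root} and Lemma \ref{reduce} yield
\begin{equation}\label{basic}
\E|\Er_m(\G)|\le\E\Gamma_m(\G)+Cm^{-1/2}.
\end{equation}

\begin{lemma}\label{two}
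We have $A(\G_k)\le C/\sqrt k$ and $\E\Delta_m(\G_{k,L})\le C\sqrt{UL\log U/m}$, where $U=k(p+2)+(L-1)k(k+1)+1$.
\end{lemma}
\begin{proof}
Since $Z_1\ne Z_2$ almost surely, Fubini's theorem gives a direction $u$ for which $u\cdot Z$ is atomless. Any law with $N=\lfloor k/2\rfloor+1$ atoms in $B$ is the law of a step function of $u\cdot Z$ with $N-1$ jumps. Replace each jump by a short linear piece, using two neurons. This gives members of $\G_k$ whose laws converge to the given law in total variation. The first bound now follows from \eqref{root}.

By symmetrization and Lemma \ref{peel},
\[
\E\Delta_m(\G_{k,L})\le\frac Cm\,\E\sup_{g\in\G_{k,L},\,\|w\|\le1}\Big|\sum_j\tau_j\,w\cdot g(Z_j)\Big|+\frac C{\sqrt m}.
\]
The functions $w\cdot g$ are scalar ReLU networks with $U$ parameters, bounded by one on the support of $\mu$. Their pseudo-dimension is $O(UL\log U)$ (Bartlett et al.\ 2019). The VC entropy bound and Dudley's integral (van der Vaart and Wellner 1996, Theorem 2.6.7 and Corollary 2.2.8) bound the last expectation by $C\sqrt{mUL\log U}$.
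\end{proof}

\noindent\textbf{Proof of Theorem \ref{upper}.}
If $kp>m$, the minimum in \eqref{profile} is at least $c/\sqrt k$. Otherwise $U\log U\le Ckp\log m$ for $L=1$. In both cases \eqref{profile} follows from \eqref{root}, \eqref{basic} and Lemmas \ref{reduce} and \ref{two}.

Changing one $Z_j$ changes $|\Er_m(\G)|$ by at most $2\kappa/m$, for every $\G$. By McDiarmid's inequality, each of these variables is sub-Gaussian about its mean with variance proxy $C/m$. For $k>m$, apply Lemma \ref{reduce} with $\G'=\G_m$. We obtain
\begin{equation}\label{union}
\E\sup_k|\Er_m(\G_k)|\le\E\max_{k\le m}|\Er_m(\G_k)|+\frac C{\sqrt m}\le\max_{k\le m}\E|\Er_m(\G_k)|+C\sqrt{\frac{\log m}m}.
\end{equation}
Since a minimum is at most the geometric mean, the second assertion follows. Finally, McDiarmid's inequality and the Borel--Cantelli lemma show that, almost surely, $\sup_k|\Er_m(\G_k)|$ and $\nH{\hat\nu_n-\nu}$ eventually exceed their means by at most $C\sqrt{\log m/m}$ and $C\sqrt{\log n/n}$. \qed

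\subsection{The cube-root upper bound}
In this subsection $\mu$ is uniform on $[0,1]$ and $K=k+1$. Each $g\in\G_k$ is affine on the members of a partition of $(0,1]$ into $K$ intervals $I=(a,b]$. Let $P_I$ be the law of $g(Z)$ given $Z\in I$. Conversely, every continuous piecewise affine map from $[0,1]$ to $B$ with at most $k$ pieces belongs to $\G_k$.

We show that $g^{\hat\mu_m}$ is close to a mixture of the $P_I$ plus a small \emph{positive} measure. We then generate that measure with neurons taken from a light part of $g$.

\begin{lemma}\label{decomp}
For each $\eta>0$ there is a random variable $\Xi\ge0$ with $\E\Xi\le CK/(m\eta)$ such that, almost surely, the following holds for all $g\in\G_k$. There are weights $\alpha_I\ge0$ and a positive measure $\rho$ on $B$ with
\[
\alpha_I\le|I|,\qquad \rho(B)=1-\sum_I\alpha_I\le2\eta+2\Xi,\qquad
\Big\|g^{\hat\mu_m}-\sum_I\alpha_IP_I-\rho\Big\|_{\mathcal H}\le2\kappa\Xi.
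\]
\end{lemma}
\begin{proof}
Let $R_\eta(t)$ be the supremum of $(1-\eta)|J|-\hat\mu_m(J)$ over the possibly empty intervals $J\subset[0,1]$ with an endpoint at $t$. It vanishes if $\eta\ge1$. Suppose $\eta<1$, and let $\Pi$ be a Poisson process of rate one. Then $\exp\{\eta((1-\eta)y-\Pi(y))\}$ is a supermartingale in $y$, because $e^{-\eta}-1\le-\eta+\eta^2/2$. So if we use $N\sim\mathrm{Poisson}(m)$ sample points, each still of mass $1/m$, the maximal inequality bounds the probability of $R_\eta(t)>x$ by $2e^{-m\eta x}$. Deleting points can only increase $R_\eta(t)$, and $\Pr(N\le m)\ge1/2$. For the original sample we conclude that
\[
\Pr(R_\eta(t)>x)\le4e^{-m\eta x},\qquad \E R_\eta(t)^2\le8(m\eta)^{-2}.
\]
Hence $\Xi=K\sum_{j\ge0}2^{(j+1)/2}\|R_{2^j\eta}\|_{L^2[0,1]}$ satisfies $\E\Xi\le CK/(m\eta)$.

Fix $g$ and its partition. Let $j(I)$ be the least $j\ge0$ with $|I|>2^{-j-1}/K$. Put $\eta_I=2^{j(I)}\eta$ and $r_I=|I|^{-1}\int_IR_{\eta_I}$. If $j(I)\ge1$, then $\eta_I|I|\le\eta/K$. By the Cauchy--Schwarz inequality,
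\[
\sum_{j(I)=j}r_I\le\Big(K\sum_{j(I)=j}\frac1{|I|}\int_IR_{2^j\eta}^2\Big)^{1/2}\le K2^{(j+1)/2}\|R_{2^j\eta}\|_{L^2[0,1]}.
\]
Consequently,
\begin{equation}\label{sums}
\sum_I\eta_I|I|\le2\eta,\qquad\sum_Ir_I\le\Xi.
\end{equation}

For $I=(a,b]$ and $a\le t\le b$, set $\alpha_I=\min\{(1-\eta_I)_+|I|,\hat\mu_m(I)\}$ and
\[
Y(t)=\hat\mu_m((a,t])-\alpha_I\frac{t-a}{|I|},\qquad \bar Y(t)=\min\Big\{\sup_{a\le s\le t}Y(s),\,Y(b)\Big\}.
\]
Since $Y(a)=0\le Y(b)$, the nondecreasing right-continuous function $\bar Y$ agrees with $Y$ at $a$ and $b$. For $s\le t$ we have $Y(s)-Y(t)\le\min\{R_{\eta_I}(s),R_{\eta_I}(t)\}$, and so $|Y-\bar Y|\le R_{\eta_I}$. For $h\in\mathcal H$, the function $h\circ g$ is $(2\kappa/|I|)$-Lipschitz on $I$. Integration by parts gives
\[
\Big|\int_Ih\circ g\,d(Y-\bar Y)\Big|\le2\kappa r_I.
\]
Let $\rho$ be the image under $g$ of the measure that equals $d\bar Y$ on each $I$. Summing over $I$ proves the norm bound, and $\rho(B)=1-\sum_I\alpha_I$.

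Splitting $I$ at any point $t$ shows that $(1-\eta_I)|I|-\hat\mu_m(I)\le2R_{\eta_I}(t)$. Averaging over $t$ gives $|I|-\alpha_I\le\eta_I|I|+2r_I$. The bound on $\rho(B)$ follows from \eqref{sums}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{scalar}(i).}
Since $g^\mu=\sum_I|I|P_I$, Lemma \ref{decomp} gives $\Delta_m(\G_k)\le C(\Xi+\eta)$. The choice $\eta=\sqrt{K/m}$ and Lemma \ref{two} show that $\E\Gamma_m(\G_k)\le C\min\{\sqrt{k/m},k^{-1/2}\}$. This is at most $Cm^{-1/3}$ unless $m^{1/3}\le K\le m^{2/3}/8$, which we now assume.

Put $l=\lceil K^2m^{-2/3}\rceil\le K/4$ and apply Lemma \ref{decomp} with $\eta=l/K$. The partition contains at least $K/(8l)$ disjoint runs of $4l$ consecutive intervals, so some run has $\sum\alpha_I\le8\eta$. Move the terms $\alpha_IP_I$ of that run into $\rho$, whose mass is then at most $10\eta+2\Xi$. By \eqref{root}, we can replace $\rho$ by $l$ atoms of the same total mass, with error at most $C(\eta+\Xi)/\sqrt l$.

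Consider the curve that follows the segments of $g$ before the run, rests at each of the $l$ atoms, and then follows the segments after the run. Give each part a parameter interval whose length tends to its weight. Join the parts by at most $l+1$ affine pieces whose parameter lengths tend to zero. This curve lies in $B$ and has at most $K-4l+l+(l+1)\le k$ pieces, so it belongs to $\G_k$. Its law converges in total variation to the mixture just constructed. Therefore
\[
\E\Gamma_m(\G_k)\le C\left(\E\Xi+\frac\eta{\sqrt l}\right)\le C\left(\frac{K^2}{ml}+\frac{\sqrt l}K\right)\le Cm^{-1/3}.
\]
The assertions follow from \eqref{basic} and \eqref{union} as in the proof of Theorem \ref{upper}. \qed

\subsection{Fitting the noise sample}
For the rest of Section \ref{proof}, $\phi(x)=x$. Since $\mathcal F=-\mathcal F$, we have $\dF(P,Q)=\nH{P-Q}$. Define
\[
D(P,Q)=\sup_{\|w\|\le1,\ b\in\R}\Big|\int\sigma(w\cdot x+b)\,d(P-Q)\Big|.
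\]
For probability measures on $B$ it suffices to take $|b|\le1$, and $\mathcal F$ contains a fixed multiple of each such neuron. Thus $\dF\ge cD$. We will test with the hat functions
\[
\Lambda_{a,h}(t)=\sigma(h-|t-a|)=\sigma(t-a+h)-2\sigma(t-a)+\sigma(t-a-h).
\]
For $\|w\|\le1$, the means of $\Lambda_{a,h}(w\cdot x)$ under $P$ and $Q$ differ by at most $4D(P,Q)$.

Both lower bounds use $2^K$ maps with the same population law. By choosing among them, one can tilt the empirical law toward a target that is fixed in advance.

\begin{lemma}\label{tilt}
Let $I_{i,j}$, $1\le i\le K$, $j\in\{1,2\}$, be disjoint sets of $\mu$-measure $\vartheta/(2K)$ each, where $K\le\vartheta m$. For $S\in\{1,2\}^K$, let $g_S$ be a measurable map into $B$. Suppose that the conditional law of $g_S(Z)$ is $P_i^+$ on $I_{i,S_i}$, $P_i^-$ on $I_{i,3-S_i}$, and $P_0$ outside all these sets, where none of these laws depends on $S$. Then there is a nonrandom $\epsilon$ with $\frac14\sqrt{\vartheta K/m}\le\epsilon\le\frac12\sqrt{\vartheta K/m}$ such that the probability measure
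\[
\nu=(1-\vartheta)P_0+\frac1K\sum_{i=1}^K\left[\Big(\frac\vartheta2+\epsilon\Big)P_i^++\Big(\frac\vartheta2-\epsilon\Big)P_i^-\right]
\]
satisfies $\E\min_S\dF(g_S^{\hat\mu_m},\hat\nu_n)\le C(m^{-1/2}+n^{-1/2})$.
\end{lemma}
\begin{proof}
Let $P$ be the common law $g_S^\mu$, and let $N_{i,j}$ count the noise samples in $I_{i,j}$. Let $\hat S_i$ select the larger of $N_{i,1},N_{i,2}$, and put $b_i=|N_{i,1}-N_{i,2}|/(2m)$. Condition on which set, if any, contains each $Z_j$. The points $g_{\hat S}(Z_j)$ are then independent, and their average law is
\[
\bar P+\sum_ib_i(P_i^+-P_i^-),
\]
where $\bar P$ is the conditional mean of $\frac12(g_{(1,\dots,1)}^{\hat\mu_m}+g_{(2,\dots,2)}^{\hat\mu_m})$. By \eqref{root}, the expected distance of $g_{\hat S}^{\hat\mu_m}$ from this law is at most $C/\sqrt m$, and $\E\nH{\bar P-P}\le C/\sqrt m$.

Define $b_i'$ in the same way from $Z_1,\dots,Z_N$, keeping the denominator $2m$, where $N\sim\mathrm{Poisson}(m)$ is independent. Then $\E\sum_i|b_i-b_i'|\le\E|N-m|/(2m)\le m^{-1/2}$. The $b_i'$ are i.i.d. With $\lambda=\vartheta m/K\ge1$, the second and fourth moments of $2mb_i'$ are $\lambda$ and $3\lambda^2+\lambda$. By H\"older's inequality its mean lies in $[\sqrt\lambda/2,\sqrt\lambda]$. Thus $\epsilon=K\E b_1'$ has the stated size, and $\epsilon\le\vartheta/2$. Symmetrization and \eqref{root} give
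\[
\E\Big\|\sum_i(b_i'-\epsilon/K)(P_i^+-P_i^-)\Big\|_{\mathcal H}\le C\,\E\|b'\|\le\frac C{\sqrt m}.
\]
Adding these bounds and $\E\nH{\hat\nu_n-\nu}\le C/\sqrt n$ proves the lemma.
\end{proof}

It remains to arrange that no generator of width $k$ can produce the tilt from fresh noise.

\subsection{The cube-root lower bound}
\noindent\textbf{Proof of Theorem \ref{scalar}(ii).}
Let $K=\lfloor m^{(p_0-2)/(3p_0+2)}\rfloor$, $k=2K$ and $\delta=K^{-1/(p_0-2)}$. By comparison of volumes, the unit ball of $\R^{p_0-2}$ contains $K$ points at mutual distances at least $\delta$. Lifting them to a hemisphere gives unit vectors $v_1,\dots,v_K\in\R^{p_0-1}$ with the same property. Consider the segments
\[
x_i(t)=(t,v_i)/\sqrt2,\qquad -1\le t\le1.
\]
We call $\sqrt2$ times the first coordinate of a point its height.

Put $H_+=(-\frac12,0)\cup(\frac12,1)$ and $H_-=-H_+$. On $((i-1)/K,i/K]$, let $t_i(z)=2Kz-2i+1$, and let $g_S(z)$ be $x_i(t_i(z))$ if $S_i=1$ and $x_i(-t_i(z))$ if $S_i=2$. Almost surely, each $g_S$ agrees on the sample with a continuous map into $B$ having $2K-1$ affine pieces, hence with a member of $\G_k$. Lemma \ref{tilt} applies with $\vartheta=1$, $I_{i,1}=t_i^{-1}(H_+)$ and $I_{i,2}=t_i^{-1}(H_-)$, and it bounds the empirical infimum. Its target $\nu$ is the law of $x_i(t)$, where $i$ is uniform and $t$ is independent with density $\frac12\pm\epsilon$ on $H_\pm$. Here $\epsilon\le1/4$, since $K\le m/4$.

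Let $g\in\G_k$. For each of the $2K$ endpoints $e=x_i(\pm1)$, put $\psi_e(x)=\sigma(e\cdot x-1+\delta^2/32)$. Integration along the segment ending at $e$ gives $\int\psi_e\,d\nu\ge\delta^4/(4096K)$. If $D(g^\mu,\nu)$ is smaller than this number, the polygonal curve $g$ enters every cap $\{x\in B:\psi_e(x)>0\}$. It then has a vertex in every cap, since a linear function on the curve is maximized at a vertex.

Each cap lies within distance $\delta/4$ of its endpoint. So the caps are disjoint, and their heights exceed $5/8$ in absolute value. The curve has at most $2K+2$ vertices, counting its two ends, so at most two lie outside the caps. Hence for some $t_0\in\{-\frac12,0,\frac12\}$, no vertex has height in $(t_0-\frac18,t_0+\frac18)$.

Every piece of $g$ either misses this range of heights or crosses all of it at constant speed. The height of $g(Z)$ therefore has constant density there, whereas under $\nu$ the density jumps by $2\epsilon$ at $t_0$. Testing with $\Lambda_{t_0+1/16,1/16}-\Lambda_{t_0-1/16,1/16}$ gives $D(g^\mu,\nu)\ge c\epsilon$. In all cases,
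\[
\dF(g^\mu,\nu)\ge c\min\left\{K^{-1-\frac4{p_0-2}},\sqrt{K/m}\right\}\ge c\,m^{-\frac{p_0+2}{3p_0+2}}=c\,m^{-\frac13-\frac4{9p_0+6}}.
\]
This bounds the population infimum from below and completes the proof. \qed

\subsection{The fourth-root lower bound}
We now prove Theorem \ref{lower}. The noise will contain $2k$ small sets, called slots. The target will be spread in $k$ directions, which forces every neuron of a good generator to be an affine function of its output. We use this to show that each neuron is active on at most one slot. With fresh noise such a generator reaches at most half the mass of the slots, while on the sample it can select the fuller ones.

\medskip\noindent\textbf{The noise distribution.}
Put $r=v^2$ and $\beta=v^{-q}=k^{-1/2}$. Fix $s\in\{-1,1\}^r$ with $\sum_js_j=v$. By the central limit theorem there is an absolute constant $\gamma\in(0,1)$ such that, for large $v$, a uniform vector $\xi\in\{0,1\}^r$ satisfies
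\begin{equation}\label{good}
\gamma\le|s\cdot\xi|/v\le1/\gamma
\end{equation}
with probability at least $31/32$. Let $\xi_1,\dots,\xi_q$ be independent, each distributed as $\xi$ conditioned on \eqref{good}.

The variable $2w\cdot\xi$ has the law of $\sum_jw_j+\sum_j\tau_jw_j$. The Paley--Zygmund inequality and symmetry give $\Pr(|w\cdot\xi|\ge\|w\|/4)\ge3/32$, and so $\E|w\cdot\xi_1|\ge\|w\|/64$. Index the coordinates of $\R^k$ by $T\in\{1,\dots,r\}^q$. Induction on $q$, using $\E\|(Y_j)_j\|\ge\|(\E|Y_j|)_j\|$, yields
\begin{equation}\label{khin}
\E\Big|\sum_Tw_T\prod_{a=1}^q\xi_{a,T_a}\Big|\ge64^{-q}\|w\|,\qquad w\in\R^k.
\end{equation}

Write $z=(z_0,z_1,\dots,z_q,\zeta)\in\R^2\times(\R^r)^q\times\R$, so that $p=qr+3$. Let $\mathbf e$ have $z_0=(1,1)$ and all other coordinates zero. Define
\[
\omega(z)=\sum_{a=0}^q\min_jz_{a,j},\qquad\Omega(z)=\sum_{a=0}^q\max_jz_{a,j}.
\]
The measure $\mu$ has four parts. In the first three, $\zeta$ is independent and uniform on $[0,1]$, and we describe only the other coordinates.
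\begin{itemize}
\item[(a)] The points $2\mathbf e$, $(1-\beta)\mathbf e$ and $(1-2\beta)\mathbf e$ have masses $0.5-1/m$, $0.2$ and $0.2$.
\item[(b)] For each $T$ and $j\in\{1,2\}$, the slot $I_{T,j}$ has mass $0.04/k$. On it, $z_{0,j}=z_{1,T_1}=\dots=z_{q,T_q}=0$ and every other $z_{a,i}$ equals $4$.
\item[(c)] With mass $0.02$, $z_0=(1-\beta,1-\beta)$ and $z_{a,j}=1-\xi_{a,j}$ for $a\ge1$.
\item[(d)] With mass $1/m$, $z$ is uniform on the convex body $2\mathbf e+\{y:\omega(y)\ge0,\ \|y\|_\infty\le m\}$.
\end{itemize}
Thus $\mu$ is atomless and compactly supported. We call the support of (a)--(c) the core. It lies in $[0,4]^p$ and contains $2\mathbf e$.

\medskip\noindent\textbf{The target.}
For $S\in\{1,2\}^k$, put $\alpha=\gamma^q/4$, $s_T=\prod_{a=1}^qs_{T_a}$ and
\[
y_T(z)=\sigma\Big(1-z_{0,S_T}-\sum_{a=1}^qz_{a,T_a}\Big),\qquad g_S=\alpha\Big(\sum_Ts_Ty_T,\ (y_T)_T\Big)\in\R\times\R^k.
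\]
On the three parts of (a), all $y_T$ equal $0$, $\beta$ and $2\beta$ respectively, and $\sum_Ts_Ty_T$ equals $0$, $1$ and $2$. On (b), $y_T$ is the indicator of $I_{T,S_T}$. On (c), $y_T=\beta\prod_a\xi_{a,T_a}$ and $\sum_Ts_Ty_T=\prod_a(s\cdot\xi_a/v)$. On (d), all $y_T$ vanish. Hence $\|g_S\|\le1$ on the support of $\mu$, and $g_S\in\G_k$.

Apply Lemma \ref{tilt} with $K=k$ and $\vartheta=0.08$, noting that $P_T^-=\delta_0$. It gives a target $\nu$ and a number $\epsilon$ with $c\sqrt{k/m}\le\epsilon\le0.01$. Writing points as $x=(x_0,x')\in\R\times\R^k$, we have
\begin{equation}\label{atom}
\nu(\{0\})=0.54-\epsilon,\qquad |x_0|\ge\alpha\gamma^q\ \text{ at every other point of the support of }\nu.
\end{equation}

\begin{lemma}\label{rigid}
For large $v$, every $g\in\G_k$ satisfies $D(g^\mu,\nu)\ge c_q\min\{\beta,\epsilon\}$.
\end{lemma}
\begin{proof}
Write $D=D(g^\mu,\nu)$, and assume that $D/\beta$ is smaller than a sufficiently small constant depending on $q$. We must show that $D\ge c_q\epsilon$. The notation $o(\cdot)$ refers to $v\to\infty$, uniformly in $g$ and $m\ge200k$. In particular, $1/m=o(\beta)$ and $1/m=o(\epsilon)$.

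\emph{Step 1. Each neuron is an affine function of the output.}
Put $\varsigma=0.02\,\alpha\,64^{-q}\beta$. The atom at zero, part (c) and \eqref{khin} show that $\int|w\cdot x'-t|\,d\nu\ge\varsigma$ for every unit vector $w$ and every $t\in\R$. Let $g'$ denote the last $k$ coordinates of $g$. Since $|t|=\sigma(t)+\sigma(-t)$,
\begin{equation}\label{spread}
\E|w\cdot g'(Z)-t|\ge\varsigma-2D\ge\varsigma/2.
\end{equation}
So no $w\cdot g'$ is constant, and the $k\times k$ matrix of output weights of $g'$ is invertible.

Fix a neuron $\sigma(\ell)$ in \eqref{G}. After multiplying $\ell$ by a positive number, we have $w\cdot g'=t_0+\sigma(\ell)$ for some unit vector $w$ and some $t_0$. In particular, $\sigma(\ell)$ has oscillation at most $2$ on the support of $\mu$. Take $t$ in \eqref{spread} to be a value of $w\cdot g'$ on the core. It follows that the oscillation of $\sigma(\ell)$ on the core is at least $\varsigma/2-2/m\ge\varsigma/4$. Thus $\ell$ is positive somewhere on the core, and its oscillation $V$ on the core is at least $\varsigma/4$.

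\emph{Step 2. The direction of the neuron.}
Write $\ell(z)=b-u\cdot z$ and $\lambda=u\cdot\mathbf e$. By Step 1, $\ell(2\mathbf e)\ge-V$. For $2\mathbf e+y$ in part (d), we therefore have
\[
\ell(2\mathbf e)-u\cdot y\le\sigma(\ell(2\mathbf e))+2\le\ell(2\mathbf e)+V+2.
\]
By homogeneity, $u\cdot y\ge-(V+2)\|y\|_\infty/m$ whenever $\omega(y)\ge0$. For $z\in[0,4]^p$, apply this to $\mathbf e$, $z-\omega(z)\mathbf e$ and $\Omega(z)\mathbf e-z$. With $\delta=4(q+2)(V+2)/m=o(V)$, we obtain $\lambda\ge-\delta$ and
\begin{equation}\label{cone}
\lambda\omega(z)-\delta\le u\cdot z\le\lambda\Omega(z)+\delta,\qquad z\in[0,4]^p.
\end{equation}
This implies $V\le4(q+1)|\lambda|+2\delta$, so $|\lambda|\ge V/(5(q+1))>\delta$ for large $v$. Hence $\lambda\ge c_q\beta$ and $\delta=o(\lambda)$.

\emph{Step 3. The bias satisfies $b<3\lambda/2$.}
Suppose not. Put $t_1=t_0+b-\lambda$, $t_2=t_0+\sigma(b-2\lambda)$ and $h=\lambda/10$. Then $t_1-t_2\ge5h$. On each part of (a) we have $\omega=\Omega$. By \eqref{cone}, $w\cdot g'(Z)$ is within $2\beta\lambda+\delta=o(h)$ of $t_1$ with probability at least $0.4$, and within $o(h)$ of $t_2$ with probability at least $0.5-1/m$. The means of $\Lambda_{t_1,h}(w\cdot x')$ and $\Lambda_{t_2,h}(w\cdot x')$ under $g^\mu$ are thus at least $0.39h$ and $0.49h$.

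Under $\nu$, the law of $w\cdot x'$ dominates $0.53\delta_0+0.2\delta_\theta+0.2\delta_{2\theta}$ for some $\theta\in\R$. If $|t_2|\ge h$, the second mean under $\nu$ is at most $0.47h$. If $|t_2|<h$, then $t_1>4h$. In that case $\Lambda_{t_1,h}$ vanishes at $0$ and at one of $\theta,2\theta$, so the first mean under $\nu$ is at most $0.27h$. Either way $4D\ge0.02h\ge c_q\beta$, contrary to our assumption.

\emph{Step 4. The generator has too large an atom.}
By Step 3 and \eqref{cone}, $\ell(z)<0$ whenever $z\in[0,4]^p$ and $\omega(z)\ge2$. This covers the first part of (a). It also covers the midpoint of any two points in different slots, since one block of that midpoint has all entries at least $2$. As $\ell$ is affine, it is positive somewhere on at most one slot.

This holds for each of the $k$ neurons. They all vanish on the first part of (a) and on at least $k$ common slots, so $g(Z)=a_0$ with probability at least $0.54-1/m$. Let $t_3$ be the first coordinate of $a_0$ and put $h'=\alpha\gamma^q/2$. By \eqref{atom}, the set $\{|x_0-t_3|<h'\}$ has $\nu$-measure $0.54-\epsilon$ if it contains zero, and at most $0.46+\epsilon\le0.54-\epsilon$ otherwise. Testing with $\Lambda_{t_3,h'}(x_0)$ gives $4D\ge(\epsilon-1/m)h'\ge c_q\epsilon$.
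\end{proof}

\noindent\textbf{Proof of Theorem \ref{lower}.}
By Lemma \ref{rigid}, the population infimum is at least $c_q\min\{k^{-1/2},\sqrt{k/m}\}$. By Lemma \ref{tilt}, the expected empirical infimum is at most $C(m^{-1/2}+n^{-1/2})$. \qed

\section{Generalization and comparison with existing error bounds}\label{exten}
\subsection{Error for deep generators}
For uniform noise, the depth can also be left unrestricted.

\begin{corollary}\label{deep}
Let $\mu$ be uniform on $[0,1]^p$. There is $k_0$, depending only on $p_0$, such that for every $\nu$,
\[
\sup_{k\ge k_0,\ L\ge1}|\Er_{m,n}(\G_{k,L})|=O_{a.s}\left(\frac{\log^2m}{m^{1/4}}\right)+O_{a.s}\left(\left(\frac{\log n}n\right)^{1/2}\right).
\]
\end{corollary}
\begin{proof}
In this proof constants may also depend on $p$ and $p_0$. Theorem \ref{upper} covers $L=1$. We first show that
\begin{equation}\label{deepA}
A(\G_{k,L})\le\frac{C\log k\log L}{kL},\qquad k\ge k_0,\ L\ge2.
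\end{equation}
We use Propositions 4.3 and 4.4 of Lu et al.\ (2021). Let $a,b$ be positive integers, $K=a^2b^2$ and $0<\delta\le1/(3K)$. There is a ReLU network $\chi$ of width $O(a)$ and depth $O(b)$ that equals $i$ on $[i/K,(i+1)/K-\delta1_{\{i<K-1\}}]$ for $0\le i<K$. Also, any $K$ values in $[0,1]$ can be fitted at $0,\dots,K-1$ to within $1/K$ by a network of width $O(a\log(2a))$ and depth $O(b\log(2b))$.

Given $P$, choose $x_0,\dots,x_{K-1}\in B$ whose empirical law is within $C/\sqrt K$ of $P$. For $K\ge2\sqrt{p_0}$, fit the coordinates of $(1-2\sqrt{p_0}/K)x_i$ to within $2/K$. This gives a network $\psi$ with $\psi(i)\in B$ and $\|\psi(i)-x_i\|\le C/K$. Let $t$ be the first noise coordinate and put
\[
\gamma(t)=\sigma(1+\chi(t-\delta)-\chi(t+\delta)).
\]
Then $\gamma=0$ on the gaps in $[0,1]$ where $\chi$ is unspecified, and $\gamma=1$ outside a set of measure $O(K\delta)$. Clip each coordinate $y$ of $\psi(\chi(t))$ to $[-\gamma,\gamma]$ using $\sigma(y+\gamma)-\sigma(y-\gamma)-\gamma$. The resulting network maps into $B$, and for small $\delta$ its law is within $C/\sqrt K$ of $P$. Taking $a$ of order $k/\log k$ and $b$ of order $L/\log L$ proves \eqref{deepA} when $L$ exceeds an absolute constant.

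For the remaining $L\ge2$, we use the result of Yang, Li and Wang (2022, Lemma 3.2 and its proof). For $k\ge7p_0+1$, every law on $B$ with at most $\frac{k-p_0-1}2\lfloor\frac{k-p_0-1}{6p_0}\rfloor+2$ atoms is a Wasserstein limit of laws generated by $\G_{k,2}$. With \eqref{root}, this gives $A(\G_{k,L})\le C/k$ and completes \eqref{deepA}.

The classes $\G_{k,L}$ increase with both indices. Let $m$ be large. If $k\ge k_0$, $L\ge2$ and $kL>m^{1/4}$, decreasing the indices one step at a time gives a subclass $\G_{k',L'}$ with $k'\ge k_0$, $L'\ge2$ and $m^{1/4}/2\le k'L'\le m^{1/4}$. Lemma \ref{reduce} and \eqref{deepA} yield
\[
\sup_{k\ge k_0,\,L\ge2}|\Er_m(\G_{k,L})|\le\max_{kL\le m^{1/4}}|\Er_m(\G_{k,L})|+Cm^{-1/4}\log^2m.
\]
The maximum has at most $m$ terms. By \eqref{basic} and Lemma \ref{two}, each has mean at most $Cm^{-1/4}\sqrt{\log m}$. McDiarmid's inequality and the Borel--Cantelli lemma finish the proof as before.
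\end{proof}

\begin{remark}
Huang et al.\ (2022) bound the contribution of the noise sample by a multiple of $(\mathrm{Pdim}(\mathcal F\circ\G)\log m/m)^{1/2}$. This gives no convergence once the pseudo-dimension is of order $m$, whereas Corollary \ref{deep} allows arbitrarily large architectures, even ones chosen after seeing the samples. The rate of Hasan and Sang (2023) is faster in $m$, but its constant depends on a fixed architecture. Our lower bounds are consistent with their result and show that the square-root rate cannot hold uniformly over the classes $\G_k$.
\end{remark}

\subsection{Other errors for the neural network distance}
Uniformity over the generator is special to the error \eqref{error}. Two other errors in the literature are
\begin{equation}\label{others}
\sup_{g\in\G}|\dF(g^{\hat\mu_m},\hat\nu_n)-\dF(g^\mu,\nu)|
\quad\text{and}\quad
\dF(\hat g^\mu,\nu)-\inf_{g\in\G}\dF(g^\mu,\nu),
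\end{equation}
where $\hat g$ is an empirical minimizer. The first is the uniform version of the error of Arora et al.\ (2017), and the second is that of Ji, Zhou and Liang (2021).

\begin{remark}
Neither error in \eqref{others} tends to zero uniformly. Let $\phi(x)=x$, let $\mu$ be uniform on $[0,1]$, and take $\nu=\delta_0$ and $k\ge3m$. For a unit vector $e$ and small $h$, the map $\hat g=(1-h^{-1}\sum_j\Lambda_{Z_j,h})e$ belongs to $\G_k$ and has training loss zero. However, $D(\hat g^\mu,\nu)\ge1/2$, so both errors are at least $c$. Thus a small training loss certifies that the architecture contains a good generator, although the trained generator need not be one.
\end{remark}

\begin{remark}
Ji and Liang (2018) showed that the neural network distance between two fixed distributions is estimated at the minimax rate $m^{-1/2}+n^{-1/2}$. The slower rates here are caused by the minimization over the generator. To keep the expected error of order $n^{-1/2}$ at every width, Theorems \ref{upper}--\ref{scalar} show that $m$ of order $pn^2\log(pn)$ suffices in general, and $m$ of order $n^{3/2}$ suffices for scalar uniform noise. Neither exponent of $n$ can be lowered.
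\end{remark}

\section{Conclusion}\label{conc}
The optimal training value of a ReLU GAN with a norm-bounded discriminator remains consistent however large the generator is. For one hidden layer, the sharp worst-case exponent in the number of noise samples is $1/4$ for general noise and $1/3$ for scalar uniform noise. In both cases it is attained by generators of intermediate width.

Some questions remain. The noise in Theorem \ref{lower} is specially constructed, and its dimension and that of the data grow with the width. We do not know the sharp exponent for uniform noise in a fixed dimension $p\ge2$, or for a fixed depth $L\ge2$, or whether the logarithm in Theorem \ref{upper} is needed. It would also be interesting to obtain rates that are uniform over prescribed norm bounds on the generator weights.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
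Arora, S., Ge, R., Liang, Y., Ma, T. and Zhang, Y. (2017). Generalization and equilibrium in generative adversarial nets (GANs). \emph{ICML}.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20.

Chakraborty, S. and Bartlett, P. L. (2024). On the statistical properties of generative adversarial models for low intrinsic data dimension. arXiv:2401.15801.

Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample complexity of neural networks. \emph{COLT}.

Goodfellow, I., et al. (2014). Generative adversarial nets. \emph{NeurIPS}.

Hasan, M. and Sang, H. (2023). Error analysis of generative adversarial network. arXiv preprint.

Huang, J., Jiao, Y., Li, Z., Liu, S., Wang, Y. and Yang, Y. (2022). An error analysis of generative adversarial networks for learning distributions. \emph{J. Mach. Learn. Res.} 23.

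Ji, K. and Liang, Y. (2018). Minimax estimation of neural net distance. \emph{NeurIPS}.

Ji, K., Zhou, Y. and Liang, Y. (2021). Understanding estimation and generalization error of generative adversarial networks. \emph{IEEE Trans. Inform. Theory} 67.

Jiao, Y., Wu, P., Yang, J. Z. and Zhang, P. (2026). Error analysis of deep learning. arXiv:2611.23321.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53.

Neyshabur, B., Tomioka, R. and Srebro, N. (2015). Norm-based capacity control in neural networks. \emph{COLT}.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yang, Y., Li, Z. and Wang, Y. (2022). On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks} 145.

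Zhang, P., Liu, Q., Zhou, D., Xu, T. and He, X. (2018). On the discrimination-generalization tradeoff in GANs. \emph{ICLR}.
\par\endgroup
\end{document}
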